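# Exponentially Many Activation Switches in Bias-Only Training of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the biases of a one-hidden-layer ReLU network are trained, gradient flow follows one least-squares problem after another, changing problems whenever a neuron switches state at a training input. Chaudhari and Moura, who gave this description, showed that at any time only $O(\sqrt m)$ of the $m$ neurons differ from their initial state. We show that the sequence of problems can nevertheless be exponentially long. For a Gaussian network in dimension $d\ge C\log m$, with high probability there is a dataset of $O(m)$ unit-norm inputs on which the flow visits $2^{\Omega(m)}$ distinct problems, although no training code differs from its initial value in more than one bit. The count remains superpolynomial in dimension five. With more samples, it matches the trivial upper bound up to a constant factor in the exponent. When $d\ge m$, the dataset can be chosen from the frozen weights alone, so that it works for every initial bias in a given box. Finally, it is PSPACE-hard to decide whether training will remove almost all of the loss or at most half of it.

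## 1. Introduction

A description of neural network training is most useful when it breaks the dynamics into a few pieces that can be solved. Bias-only training, in which all weights stay frozen, is a promising setting for such a description. Chaudhari and Moura [1] observed that, with one hidden ReLU layer, bias space is divided into a grid. In each cell the loss is a least-squares objective whose features are the *activation codes* of the training inputs, and the flow has a closed form. They also proved that, for a fixed dataset and horizon, each code stays within $O(\sqrt m)$ bits of its initial value with high probability [1, Prop. 5].

We ask how far this description can be taken. The bound of [1] counts *net* flips, so a bit that flips back and forth contributes at most one. The length of the sequence of least-squares problems depends on *all* switches. With $n$ samples the grid has at most $(n+1)^m$ cells, and one might hope that a gradient flow meets only polynomially many of them, at least when the kernel barely moves. Failing that, one might hope to predict the outcome without following the sequence. We show that both hopes fail in the worst case.

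**Contributions.** We show that bias-only gradient flow can simulate feedforward circuits of integrators and step functions (Proposition 1). Simulating a counter makes it visit exponentially many cells (Proposition 2). This construction fits inside the Gaussian network of [1], with unit-norm inputs, an arbitrarily short horizon, and kernel drift $O(1/m)$ (Propositions 3 and 4). For $d\ge C\log m$ and $n\ge m^{1+\delta}$, the worst-case number of cells visited is therefore $\exp(\Theta(m\log n))$. Randomizing the initial biases does not remove the phenomenon (Proposition 5). Lastly, the loss reached by training is PSPACE-hard to approximate, even within a polynomial factor (Propositions 6 and 7).

All our datasets are chosen after the frozen weights. They do not contradict [1], where the data are fixed first.

**Related work.** Bounds on net flips are a standard tool in convergence proofs for wide networks [2]. Exponentially long paths are known for the simplex method [3] and for the regularization paths of support vector machines and the Lasso [4, 5]. To our knowledge, no superpolynomial lower bound has been published for the number of cells visited by bias-only gradient flow.

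Our counter is a dynamical analogue of the sawtooth constructions for deep networks [6]. Pairing neurons with opposite output weights is a familiar way to cancel initial outputs [7].

On the complexity side, online gradient descent can encode polynomial-space computations over exponentially many steps [8]. The closest result to ours is Kawamura's theorem that Lipschitz differential equations can have PSPACE-complete solutions [9]. We borrow two ideas from it: storing successive layers at rapidly decreasing scales, and erasing intermediate values by recomputing them with the opposite sign. There the vector field is a specially built, time-dependent function with exponentially many pieces. Here it is the gradient of an explicit squared loss with polynomially many kinks.

## 2. Preliminaries

### 2.1 Bias-Only Gradient Flow

We use the model of [1]:
$$
\mathbf h(\mathbf x)=\frac{s_w}{\sqrt d}\mathbf W_1\mathbf x+s_b\mathbf b,\qquad
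f(\mathbf x)=\frac{s_w}{\sqrt m}\sum_{j=1}^m a_j\,(h_j(\mathbf x))_+,\qquad a_j\in\{\pm1\}.
$$
Only $\mathbf b$ is trained, on the loss $\mathcal L=\frac12\sum_{i=1}^n(f(\mathbf x_i)-y_i)^2$. In a *Gaussian network*, the entries of $\mathbf W_1$ and of the initial bias are standard normal, the signs $a_j$ are uniform, and all are independent. The scales $s_w,s_b>0$ are fixed, and $c=s_w^2s_b^2$.

The code of $\mathbf x$ is $\mathbf z(\mathbf x)=\mathbb 1[\mathbf h(\mathbf x)>0]$, and the *code matrix* has rows $\mathbf z(\mathbf x_i)$. Each column takes at most $n+1$ values as $\mathbf b$ varies, so there are at most $(n+1)^m$ code matrices. We write $\tau_t(\mathbf x)$ for the Hamming distance between the codes of $\mathbf x$ at times $t$ and $0$. The tangent kernel is $\Theta(\mathbf x,\mathbf x')=\frac cm\mathbf z(\mathbf x)^\top\mathbf z(\mathbf x')$.

Fix a reference bias $\mathbf b^\circ$, which is the initial bias unless stated otherwise. Put $\mathbf u=\mathbf b-\mathbf b^\circ$, and let $\theta_{ij}=-h_j(\mathbf x_i)/s_b$, evaluated at $\mathbf b^\circ$. The rescaled residuals are
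$$
r_i=\sqrt{m/c}\,\big(f(\mathbf x_i)-y_i\big)=\sum_j a_j(u_j-\theta_{ij})_+-\sqrt{m/c}\;y_i .
$$
With time measured in units of $m/c$, gradient flow becomes
$$
\dot u_j=-a_j\sum_i\zeta_{ij}\,r_i,\tag{1}
$$
where $\zeta_{ij}=1$ if $u_j>\theta_{ij}$, $\zeta_{ij}=0$ if $u_j<\theta_{ij}$, and $\zeta_{ij}\in[0,1]$ at equality. We use this time unit everywhere except in the statements of Propositions 4 and 7.

A *trajectory* is an absolutely continuous curve satisfying (1) almost everywhere. This covers every convention for the ReLU derivative at zero. Trajectories exist for all time, because (1) is an upper semicontinuous differential inclusion with compact convex values and linear growth [10]. Since $\dot u_j=0$ almost everywhere on $\{u_j=\theta_{ij}\}$, the chain rule gives
$$
\tfrac{d}{dt}\tfrac12\|\mathbf r\|_2^2=-\|\dot{\mathbf u}\|_2^2 .\tag{2}
$$

We specify a sample by writing down its residual. The label sets the additive constant. A neuron enters linearly if its threshold lies below the range of $u_j$, and it is absent if its threshold lies above that range. We call such thresholds *far*. If $\mathbf W_1$ has rank $m$, every choice of thresholds is realized by some input.

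### 2.2 Step Circuits

A *step circuit* has variables $v_1,\dots,v_k$ on a time interval $[0,H]$, initial velocities $\beta_1,\dots,\beta_k$, and a list of *gates*. A gate $(j,l,\gamma,\kappa)$ has a source $j$, a target $l>j$, a level $\gamma\ne0$, and a jump $\kappa\neq0$. The variables start at zero and obey
$$
v_l'(s)=\beta_l+\sum_{(j,l,\gamma,\kappa)}\kappa\,\big(\mathbb 1[v_j(s)>\gamma]-\mathbb 1[0>\gamma]\big).\tag{3}
$$
Since $j<l$, they are determined one after another by integration.

For $B\ge2$, the circuit is *$B$-regular* if:

- $H$, the number of gates, and all of $|\beta_l|,|\kappa|,|\gamma|,1/|\gamma|,|v_l(s)|$ are at most $B$;
- for every gate and every $\eta>0$, the set $\{s:|v_j(s)-\gamma|\le\eta\}$ has measure at most $B\eta$.

Regularity is preserved when $B$ increases.

## 3. The Complexity of Bias-Only Training

### 3.1 Simulation: Circuits from Twin Neurons

Given a $B$-regular circuit and $\varepsilon>0$, set
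$$
\lambda=B^{-3k-9},\qquad \varepsilon_j=\varepsilon\lambda^{2j}.
$$
Variable $v_j$ is represented at scale $\varepsilon_j$ by *twin* neurons $j^+$ and $j^-$, with output weights $+1$ and $-1$.

For a gate $(j,l,\gamma,\kappa)$, let $\omega=\operatorname{sgn}\kappa$ and $\rho=\varepsilon_j|\gamma|$. Let $[\theta,\theta']$ be the interval of length $|\kappa|\varepsilon_l/\lambda$ that starts at $\varepsilon_j\gamma$ and extends away from zero. Its length is at most $B\lambda\varepsilon_j\le\varepsilon_j/16$. For each $\alpha\in\{\pm\}$ we include two *gate samples*, with residuals
$$
\alpha\big[(u_{j^\alpha}-\theta)_+-\omega\,u_{l^{-\omega\alpha}}+\rho\big],\qquad
\alpha\big[(u_{j^\alpha}-\theta')_++\omega\,u_{l^{\omega\alpha}}+\rho\big].\tag{4}
$$
Every neuron in (4) has its own output weight as its coefficient, as the model requires.

Each neuron $j^\alpha$ also has a *drive sample* $\alpha(u_{j^\alpha}-\phi_j)$. The constant $\phi_j$ is chosen so that the velocity of the neuron at $\mathbf u=0$ is $\beta_j\varepsilon_j/\lambda$. We further allow up to $B$ *damping samples* $\alpha u_{j^\alpha}$ per neuron, equally many for both twins. The constants $\theta,\theta',\rho,\phi_j$ are all proportional to $\varepsilon$.

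**Proposition 1 (Simulation).** *The following hold on $[0,\lambda H]$.*

1. *The trajectory from the origin is unique, and twins coincide along it. The functions $V_j(s)=u_{j^\pm}(\lambda s)/\varepsilon_j$ satisfy $|V_j-v_j|\le1/16$.*
2. *At almost every time at which all gates into $l$ have $|v_j-\gamma|>1/8$, we have $|V_l'-v_l'|\le1/16$.*
3. *Any trajectory starting within distance $\varepsilon_k/16$ of the origin stays within that distance of the trajectory in part 1.*

*Proof.* Let $\Omega$ be the box $\{|u_{j^\pm}|<2B\varepsilon_j\text{ for all }j\}$.

*Convexity.* The brackets in (4) are convex functions of $\mathbf u$. They are positive on $\Omega$, because
$$
|u_{l^\pm}|<2B\lambda^2\varepsilon_j<\varepsilon_j/B\le\rho .
$$
All other residuals are affine. Replacing each bracket by its positive part therefore turns $\frac12\|\mathbf r\|_2^2$ into a convex function, and on $\Omega$ the right side of (1) is a negative subgradient of this function. By monotonicity of subgradients, the distance between two trajectories cannot increase while both lie in $\Omega$.

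Exchanging all twins maps trajectories to trajectories. Hence, until it leaves $\Omega$, the trajectory from the origin is unique and has $u_{j^+}=u_{j^-}=:u_j$.

*Velocities.* On this trajectory, the samples (4) contribute
$$
\omega\big[(u_j-\theta)_+-(u_j-\theta')_+\big]-2u_l=\frac{\kappa\varepsilon_l}{\lambda}\,\chi(V_j)-2u_l
$$
to $\dot u_l$. Here $\chi$ takes values in $[0,1]$. It equals $\mathbb 1[V_j>\gamma]$ at $V_j=0$ and whenever $|V_j-\gamma|>B\lambda$.

Each bracket is at most $7B\varepsilon_j$, so the contribution of the gate to $\dot u_j$ lies in $[-14B\varepsilon_j,0]$. The terms proportional to $-u_l$, which come from incoming gates, the drive and the damping, have total coefficient at most $4B$. By the choice of $\phi_l$,
$$
V_l'=\beta_l+\sum_{(j,l,\gamma,\kappa)}\kappa\,\big(\chi(V_j)-\mathbb 1[0>\gamma]\big)+E_l,\qquad |E_l|\le(14B^2+8B^2)\lambda .\tag{5}
$$

*Errors.* Let $e_l$ be the supremum of $|V_l-v_l|$ up to time $H$ or the exit from $\Omega$, whichever comes first. A gate term in (5) differs from the one in (3) only when $|v_j-\gamma|\le e_j+B\lambda$. By regularity,
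$$
e_l\le B^3\Big(\max_{j<l}e_j+B\lambda\Big)+22B^3\lambda\le B^3\max_{j<l}e_j+12B^4\lambda ,
$$
where an empty maximum is zero. Summing a geometric series gives $e_l\le14B^{3k+1}\lambda<1/16$.

Thus $|V_j|\le B+1/16$, so the trajectory stays more than $\varepsilon_k/16$ away from the boundary of $\Omega$. This proves part 1. Part 2 follows from (5), and part 3 from the convexity step. ∎

A gradient flow couples its coordinates in both directions, whereas a circuit passes information one way. The separation of scales reconciles the two. Each gate determines the motion of its target and has a negligible relative effect on its source.

### 3.2 A Counter in Bias Space

Fix $k\ge2$ and an even $q\ge2$. Put $A_j=q^{k-j}$ and $H=A_1$. Let $v_j$ be the triangle wave with period $4A_j$ and slopes $\pm1$ that satisfies $v_j(s)=s$ on $[-A_j,A_j]$.

We have $v_j(s)\equiv\pm s\pmod{2A_j}$. The derivative $v_{j+1}'$ is an even function whose period $4A_{j+1}$ divides $2A_j$. Therefore, almost everywhere on $[0,H]$,
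$$
v_1'=1,\qquad v_{j+1}'=\operatorname{sgn}\cos\frac{\pi v_j}{2A_{j+1}} .\tag{6}
$$
This is a step circuit, which we call the *counter*. It has $\beta_j=1$ and $q$ gates from $j$ to $j+1$, with jumps $\pm2$ at the odd multiples of $A_{j+1}$ in $(-A_j,A_j)$. Since all slopes are $\pm1$, it is $B$-regular for large $B$. Without damping, its simulation uses $4q(k-1)+2k\le5qk$ samples.

**Proposition 2 (Exponentially many cells).** *For the counter, every trajectory starting within $\varepsilon_k/16$ of the origin visits at least $q^{k-1}/2$ distinct code matrices during $[0,\lambda H]$. On this interval, the trajectory from the origin meets thresholds only finitely often and crosses them transversally.*

*Proof.* Consider the $q^{k-1}/2$ times $s=2i+\frac12$ in $[0,H]$. At these times every $v_j$ is a half-integer, while all levels are integers. By Proposition 1, the code matrix at time $\lambda s$ records on which side of each level each $v_j(s)$ lies.

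Suppose two of these times give the same record. Between them, $v_1$ is monotone. If $v_j$ is monotone between them, it crosses no level, so $v_{j+1}$ is monotone by (6). By induction $v_k$ is monotone between them. This is impossible, because $v_k$ turns at every odd integer.

For the second claim, the distance from $v_j(s)$ to its levels equals the distance from $s$ to the odd multiples of $A_{j+1}$. Odd multiples of $A_j$ are even multiples of $A_{j+1}$, so the distances for $v_j$ and $v_{j-1}$ sum to at least $1$.

When $u_j$ is at a threshold, the first distance is at most $1/8$, so the second is at least $7/8$. By Proposition 1(2), $V_j'$ is then within $1/16$ of a constant $\pm1$ near that time. The same holds for $j=1$, which has no incoming gates. The meeting times form a closed discrete set, which is finite. ∎

The cells are thus traversed exactly as described in [1]. The example does not rely on sliding along a threshold or on a choice among several solutions.

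### 3.3 Gaussian Networks: Unit-Norm Inputs in Low Dimension

When $d<m$, thresholds cannot be prescribed freely. However, each sample of the counter involves only two consecutive pairs of twins.

A *chain of length $k$* consists of distinct neurons $1^\pm,\dots,k^\pm$, with output weights $\pm1$, and unit vectors $\mathbf p_1,\dots,\mathbf p_{k-1}$. At each $\mathbf p_j$ we require that:

- the initial preactivations of $j^\pm$ and $(j+1)^\pm$ vanish and have linearly independent gradients along the sphere;
- those of the other chain neurons are negative;
- those of all remaining neurons are nonzero.

**Proposition 3 (Long chains).** *There are constants $C,c_0,c_d>0$ such that, with probability tending to one as $m\to\infty$, a Gaussian network contains a chain of length at least*

1. *$c_0m$, if $d\ge C\log m$;*
2. *$c_d\,(m/\log m)^{(d-3)/(d+1)}$, if $d\ge5$ is fixed.*

*Proof.* It suffices to meet the first two requirements. Under the first, the four hyperplanes cut the unit sphere in a sphere of dimension $d-5$. Almost surely, for all choices of five neurons, the fifth hyperplane meets such a sphere in a null set of its uniform measure, because the fifth bias is independent and has a density. Moving $\mathbf p_j$ slightly within that sphere, if necessary, gives the third requirement.

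*High dimension.* Let $\mathbf g_j$ be the $j$th row of $\mathbf W_1/\sqrt d$, and let $t_j=-s_bb_j/s_w$. Neuron $j$ is active when $\mathbf g_j^\top\mathbf x>t_j$. With probability tending to one, at least $c_0m$ neurons of each sign have $t_j\in[\frac18,\frac14]$. Pair and order them arbitrarily.

For large $C$, Gaussian concentration and a union bound show that, with probability tending to one, the Gram matrix of $\mathbf e_1,\mathbf g_1,\dots,\mathbf g_m$ is entrywise within $1/25$ of the identity.

Let $Q$ consist of two consecutive pairs. The solution of the equations $\mathbf g_j^\top\mathbf x=t_j$, $j\in Q$, in the span of these four vectors has norm at most $\frac12(21/25)^{-1/2}<1$. Hence there is a unit solution $\mathbf p$ in the span of these vectors and $\mathbf e_1$. It lies outside the span of the four, so their gradients along the sphere are independent.

The five coefficients of $\mathbf p$ have Euclidean norm at most $(4/5)^{-1/2}$. For $l\notin Q$ this gives $|\mathbf g_l^\top\mathbf p|\le1/10<1/8$, so the other chain neurons are inactive.

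*Fixed dimension.* Parametrize the sphere by $\mathbf x=(2\boldsymbol\xi,|\boldsymbol\xi|^2-1)/(1+|\boldsymbol\xi|^2)$, with $\boldsymbol\xi\in\mathbb R^{d-1}$. Then $(1+|\boldsymbol\xi|^2)h_j(\mathbf x)$ is a combination of $1$, the coordinates of $\boldsymbol\xi$, and $|\boldsymbol\xi|^2$, with a nondegenerate Gaussian coefficient vector.

When the last coefficient is negative, write this function as $\nu(S-|\boldsymbol\xi-\mathbf o|^2)$ with $\nu>0$. The neuron is active on the ball with center $\mathbf o$ and squared radius $S$. The triple $(\nu,\mathbf o,S)$ has a continuous positive density on $\{\nu>0\}$.

We first arrange ideal balls. Let $\mathbf c_1,\dots,\mathbf c_k$ be a path with unit steps through all $k=L^{d-3}$ points of $\{1,\dots,L\}^{d-3}\times\{0\}^2$. Let $\mathbf n_j$ alternate between the last two coordinate vectors. Give $j^\pm$ the center $\mathbf c_j\pm\mathbf n_j$ and squared radius $21/16$.

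Since $d-3\ge2$, some grid direction $\mathbf e$ is orthogonal to $\mathbf c_{j+1}-\mathbf c_j$. The point $\frac12(\mathbf c_j+\mathbf c_{j+1})+\frac14\mathbf e$ has squared distance $21/16$ from the centers of $j^\pm$ and $(j+1)^\pm$, and at least $29/16$ from every other center. The four normals at this point span $\mathbf c_{j+1}-\mathbf c_j$, $\mathbf e$, $\mathbf n_j$ and $\mathbf n_{j+1}$, so they are independent.

By the implicit function theorem, the first two requirements survive perturbations of the centers and squared radii by some $\eta_0>0$. All these four-ball configurations are congruent, so $\eta_0$ does not depend on $j$ or $L$.

Now shrink the arrangement by the factor $L$, which places it in a bounded region. A random neuron matches a given ball and output sign within tolerance with probability $\Omega(L^{-(d-1)}L^{-2})$. Take $L$ to be a small constant times $(m/\log m)^{1/(d+1)}$, rounded down. By a union bound, all $2k$ balls are matched with probability tending to one. ∎

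**Proposition 4 (Lazy training with exponentially many switches).** *Suppose the network contains a chain of length $k\ge2$. For every even $q\ge2$ and every $T>0$, there is a dataset of at most $5qk$ unit-norm inputs on which every trajectory visits at least $q^{k-1}/2$ distinct code matrices during $[0,T]$. Moreover, for all $t\le T$ and all $i,i'$,*
$$
\tau_t(\mathbf x_i)\le1,\qquad|\Theta_t(\mathbf x_i,\mathbf x_{i'})-\Theta_0(\mathbf x_i,\mathbf x_{i'})|\le2c/m .
$$

*Proof.* By the implicit function theorem, there is $\varrho>0$ with the following property. Any thresholds in $[-\varrho,\varrho]$ for the four neurons $j^\pm,(j+1)^\pm$ are realized by a unit vector near $\mathbf p_j$. At that vector, every other neuron has the same state as at $\mathbf p_j$ and a threshold of magnitude greater than $\varrho$.

Simulate the counter without damping, using $\pm\varrho$ as far thresholds. Take $B$ so large that $\lambda H\le cT/m$, and then take $\varepsilon$ small. Place each sample near a point $\mathbf p_j$ whose four neurons include those of the sample. Use the same $\mathbf p_j$ for the two versions $\alpha=\pm$.

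A neuron outside the chain is active on both versions or on neither. When twins coincide, the two residuals are opposite, so this neuron has velocity zero. The trajectory of Proposition 1, with all other neurons at rest, therefore solves (1) for the whole network.

It is the only solution on $[0,\lambda H]$. Indeed, the other neurons add only affine terms to the residuals, so the convexity argument applies in a neighborhood of this trajectory. Proposition 2 now gives the count.

Finally, (2) and the Cauchy–Schwarz inequality give $\|\mathbf u(t)\|_2^2\le t\|\mathbf r(0)\|_2^2/2$. Since $\mathbf r(0)$ is proportional to $\varepsilon$, we can ensure $\|\mathbf u\|_2<\varrho$ over the whole horizon. Then only the source neuron of a gate sample can change state at that sample. This gives $\tau_t\le1$, and the kernel bound follows from the formula for $\Theta$. ∎

For $d\ge C\log m$, taking $q=2$ gives $2^{\Omega(m)}$ least-squares problems with $O(m)$ samples. With a budget of $n\ge m^{1+\delta}$ samples, for fixed $\delta>0$, taking $q$ of order $n/m$ gives $\exp(\Omega(m\log n))$ problems. This matches $(n+1)^m$ up to a constant factor in the exponent. In dimension five, which is used in the experiments of [1], the count is $\exp(\Omega((m/\log m)^{1/3}))$.

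In each case the net flips and the kernel drift are far below the rates in [1, Prop. 5]. Sharper bounds on these two quantities therefore cannot, on their own, give a polynomial bound on the number of switches.

### 3.4 Does Random Initialization Help?

The dataset in Proposition 4 is tuned to the initial bias. We can remove this dependence by letting the network settle near the origin before a slow timer starts the counter.

**Proposition 5 (Every initial bias).** *Suppose that $\mathbf W_1$ has rank $m$ and that each output sign occurs at least $k+1$ times, where $k\ge2$. For every $R\ge1$ and even $q\ge2$, there is a dataset of $O(qk)$ samples on which every trajectory starting in $[-R,R]^m$ visits at least $q^{k-1}/2$ distinct code matrices.*

*Proof.* Place a timer variable $v_0$ with $\beta_0=1$ in front of the counter. For $j\ge1$, set $\beta_j=0$ and add a gate $(0,j,1,1)$. This delays the counter by one time unit.

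Simulate this circuit with $B$ large, and write $\varepsilon_0$ for the scale of the timer. Give each counter neuron that occurs in $\nu$ gate samples $4\nu+1$ damping samples. Also add one sample with residual $u_{0^+}-u_{0^-}$. This residual is affine and vanishes when twins coincide, and its square is invariant under their exchange, so Proposition 1 still applies. There are $O(qk)$ samples in total.

Let the reference bias be $3R$ for the timer twins and $0$ for all other neurons. Put the far thresholds at $\pm6R$. Unused neurons are absent from every sample and never move. As long as $u_{0^\pm}<\varepsilon_0$, the timer is inactive on its gate samples, so the timer and the counter evolve independently.

*The counter settles.* Let $M$ be the largest value of $|u_{j^\pm}|$ over $j\ge1$. All counter velocities vanish when $M=0$.

The residual of a gate sample differs by at most $2M$ from its value $r^\circ$ at the origin. If its threshold is $\theta$, then $|r^\circ|\le|\theta|+\rho\le2|\theta|$. The source can have changed state only if $M\ge|\theta|$. Hence the contribution of this sample to any velocity differs from its value at the origin by at most $4M$.

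The drive and damping have total coefficient $4\nu+2$. Considering a coordinate that attains the maximum gives $\dot M\le-2M$ almost everywhere. Thus $M\le Re^{-2t}$.

*The timer arrives.* Write $u_{0^\pm}=\mu\pm\Delta$ and $\phi=\varepsilon_0/\lambda$. Then
$$
\dot\mu=\phi-\mu,\qquad\dot\Delta=-3\Delta,\qquad-4R\le\mu(0)\le-2R,\qquad|\Delta(0)|\le R .
$$
In particular, $\mu\le\phi-2Re^{-t}$. Let $t_0$ be the time at which $\mu$ reaches zero, so that $Re^{-t_0}\le\phi$.

For $t\le t_0$ we have $\mu+|\Delta|\le\phi^2$. Indeed, the left side is nonpositive if $Re^{-t}\ge\phi$, and otherwise $\mu\le0$ and $|\Delta|\le\phi^2$. Since $\phi^2=O(\varepsilon^2)$, for small $\varepsilon$ the timer stays below $\varepsilon_0$ until $t_0$.

At time $t_0$, every timer and counter coordinate is at most $\phi^2$ in magnitude. For small $\varepsilon$, this point lies within $\varepsilon_k/16$ of the origin. Proposition 1(3) and the counting argument of Proposition 2 complete the proof. ∎

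For a Gaussian network with $d\ge m$, we may take $k=(\frac12-o(1))m$ and $R=m$. With a budget of $n\ge 2C'm$ samples, for a suitable constant $C'$, the flow then visits $(n/C'm)^{(1/2-o(1))m}$ cells with high probability, even though the biases are drawn after the dataset. The inputs here need not have unit norm.

### 3.5 Can the Outcome Be Predicted?

A long sequence of problems might still have an endpoint that is easy to compute. To exclude this, we make the counter drive a computation. Deciding a quantified Boolean formula $Q_1\xi_1\cdots Q_p\xi_p\,\varphi(\xi)$ is PSPACE-complete [11].

**Proposition 6 (Circuits decide quantified formulas).** *From a quantified Boolean formula one can compute in polynomial time an integer $B$ and a rational $B$-regular circuit with the following properties. Its last variable $v_*$ moves monotonically from $0$ to $2$ if the formula is true, and to $-2$ if it is false. Whenever $\big||v_*|-1\big|\le1/16$, we have $|v_*'|\ge1$, and the sources of all gates into $v_*$ are more than $1/8$ from their levels.*

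*Proof.* Start with the counter for $q=2$ and $k=3p+3$. Divide $[0,H]$ into $8^p$ *slots* of length $4$, indexed by $\ell=0,\dots,8^p-1$. Slot $\ell$ has the *window* $4\ell+I$, where initially $I=[\frac12,\frac34]$. The interval $I$ will shrink as we add variables.

A *test* is an affine function $X$ of at most two variables that always lies in $[0,1]$ and is constant on each window, with value $0$, $\frac12$ or $1$. Its *stream* is the binary sequence with $x_\ell=1$ exactly when that value is $1$. A *bit* is a test that depends on one variable and takes only the values $0$ and $1$ on windows.

*Clock bits.* For $2\le j\le k-2$, add a variable with
$$
X_j'=2\big(\mathbb 1[v_j>A_j-\tfrac14]-\mathbb 1[v_j<-A_j+\tfrac14]\big).
$$
This is a bit that equals $1$ on the windows where $v_j$ decreases. These are the windows with $\lfloor4\ell/A_j\rfloor\equiv1$ or $2\pmod4$. The $3p$ bits $X_j$ thus form the Gray code of $\ell$.

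*Accumulation.* Let $X,Y$ be tests with streams $x,y$. Cut $I$ into thirds $I_1,I_2,I_3$, and let $\Phi_i$ be the symmetric tent of height $1$ on $I_i$.

Define $\Pi_i$ by $\Pi_i'=\Phi_i'(v_k)$ and $\Pi_i(0)=0$, which takes three gates. Then $\Pi_i=\pm\Phi_i(v_k)$, with the sign of $v_k'$. So $\Pi_i$ traces the tent on each interval $4\ell+I_i$ and is nonpositive elsewhere.

Up to additive constants, $X+\Pi_1$ and $Y+\Pi_3$ can be made circuit variables by copying and rescaling the gates of their summands. Now add a variable with
$$
S'=\frac{12}{|I|}\Big(\mathbb 1\big[X+\Pi_1>\tfrac74\big]-\mathbb 1\big[Y+\Pi_3>\tfrac74\big]\Big).
$$
In slot $\ell$, the first indicator is on for a time $x_\ell|I|/12$ inside $4\ell+I_1$. The second is on for a time $y_\ell|I|/12$ inside $4\ell+I_3$. On the new window $4\ell+I_2$ we therefore have
$$
S=\sum_{\ell'\le\ell}x_{\ell'}-\sum_{\ell'<\ell}y_{\ell'} .
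$$
Earlier tests remain valid on the smaller windows.

*Boolean operations.* Accumulating with $Y=X$ turns a test into a bit with the same stream. For bits $X$ and $Y$, the tests $1-X$ and $(X+Y)/2$ give negation and conjunction. We can hence evaluate any Boolean circuit on existing streams, slot by slot. In particular, we obtain the base-$8$ digits $\ell_1,\dots,\ell_p$ of $\ell$, most significant first.

*Quantifiers.* An *$i$-block* is a maximal set of slots sharing $\ell_1,\dots,\ell_i$. For $i=p,\dots,0$, we construct a stream $x^{(i)}$ whose sum over each $i$-block is the truth value of $Q_{i+1}\xi_{i+1}\cdots Q_p\xi_p\,\varphi$ under the assignment $\xi_j=\ell_j\bmod2$ for $j\le i$.

The stream $x^{(p)}$ simply evaluates $\varphi$. Given $x^{(i)}$, accumulate
$$
x=x^{(i)}\wedge[\ell_i\in\{0,1\}],\qquad y=x^{(i)}\wedge[\ell_i\in\{4,5\}].
$$
Within each $(i-1)$-block, $S$ adds the truth values for $\xi_i=0,1$ and later subtracts the same values. It stays in $[0,2]$ and holds their sum while $\ell_i=2$. On those slots, the tests $S/2$ and $1-S/2$ detect "both true" and "both false", which evaluates either quantifier.

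Conjoin the result with the stream $w^{(i)}$ that marks $\ell_i=2$ and $\ell_{i+1}=\dots=\ell_p=0$. This gives $x^{(i-1)}$.

Finally, accumulate $x=x^{(0)}$ and $y=w^{(1)}\wedge\neg x^{(0)}$, and let $v_*=2S$. Exactly one indicator turns on, once, and carries $v_*$ linearly to $\pm2$. When $\big||v_*|-1\big|\le1/16$, the corresponding sum $X+\Pi_1$ or $Y+\Pi_3$ is at least $2-\frac1{64}$, and the other is at most $1$. Both are more than $1/8$ from $7/4$.

*Size and regularity.* There are polynomially many accumulations. Each adds a bounded number of gates, because tests use only the two-gate variables $X_j$ and $S$. Each divides $|I|$ by three, so all constants have polynomial bit length. All levels have magnitude at least $1/2$.

Every source is either a triangle wave or, up to a constant, a sum $X+\Pi_i$. Such a sum comes within $1/8$ of $7/4$ only on the two sides of a tent, where its slope exceeds $1$ in magnitude. The measure condition therefore holds with constant $8H$. Thus we can take $\log B$ polynomial. ∎

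The answer is so far stored in an exponentially small displacement. A last group of samples amplifies it.

**Proposition 7 (Predicting the loss is PSPACE-hard).** *Given a network and a dataset of size $n$, all with rational entries, it is PSPACE-hard to distinguish between the following cases:*

1. *every trajectory has $\mathcal L(\mathbf b_t)\le n^{-1/4}\mathcal L(\mathbf b_0)$ for all $t\ge1$;*
2. *every trajectory has $\mathcal L(\mathbf b_t)\ge\frac12\mathcal L(\mathbf b_0)$ for all $t\ge0$.*

*Proof.* Simulate the circuit of Proposition 6. Call its $n_0$ gate and drive samples the *circuit samples*, and let $\varepsilon_*$ be the scale of $v_*$. Put $K=\max(16n_0,10^5)$, and increase $B$ so that $B\ge2K^2$. Choose a rational $\varepsilon$ of polynomial bit length so that all coordinates in $\Omega$ are smaller than $1/K$ in magnitude and the initial circuit residuals have Euclidean norm at most $1$.

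For each twin of $v_*$, with displacement $u$ and sign $\alpha$, add

- $K^3$ copies of $\alpha[(u-\varepsilon_*)_+-1]$;
- $K^2$ copies of $\alpha[u+1]$;
- $K^2$ copies of $\alpha[(u+\varepsilon_*)_+-\varepsilon_*-1]$.

Then $n\le4K^3$ and $2K^3\le\|\mathbf r(0)\|_2^2\le4K^3$.

Put the far thresholds at $\pm3K^2$. By (2), the drive samples keep every displacement below $2K^{3/2}+1$ in magnitude, so these thresholds are never reached. Also by (2), the circuit samples contribute at most $2\sqrt{n_0}\,K^{3/2}\le K^2/2$ in magnitude to any velocity, at all times.

Pad the network with unused neurons so that $m\le4n_0$ is a perfect square. Taking $d=m$, $\mathbf W_1=\mathbf I$, $s_w=s_b=1$ and $\mathbf b_0=0$ realizes all samples with rational data.

*Leaving the central interval.* While $|u|<\varepsilon_*$, the new samples contribute $-2K^2u$ to $\dot u$, exactly as $2K^2$ damping samples would. By Propositions 1 and 6, both twins first reach $\pm\varepsilon_*$ at a common time $t_1\le\lambda H$. The sign is positive exactly when the formula is true.

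By Proposition 1(2), the circuit contribution plus $-2K^2u$ points strictly outward at time $t_1$. This quantity is continuous in $\mathbf u$, because $v_*$ is the source of no gate. The new samples contribute at least $-2K^2u$ near $u=\varepsilon_*$, and at most $-2K^2u$ near $u=-\varepsilon_*$. Both twins therefore leave the interval immediately.

*False formulas.* For $-\frac12\le u<-\varepsilon_*$,
$$
\dot u\le-K^2(u+1)+K^2/2\le0 .
$$
Neither twin can return. The $2K^3$ samples of the first kind keep residuals of magnitude $1$ forever, which gives case 2.

*True formulas.* For $\varepsilon_*<u\le1-3/K$,
$$
\dot u\ge K^3(1-u)-2K^2u-K^2/2\ge K^2/2 ,
$$
while $\dot u<0$ for $u\ge1+\varepsilon_*$. At time $t_2=t_1+2/K^2$, both twins therefore lie in $[1-3/K,\,1+\varepsilon_*]$. Every other neuron has moved by at most $1$ since $t_1$.

At that time, residuals of the first kind are at most $4/K$ in magnitude. Those of the second and third kinds are at most $3$ and $1$. Each circuit sample involves at most two neurons, so its residual is at most $5$. Hence
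$$
\|\mathbf r(t_2)\|_2^2\le32K+20K^2+25n_0\le24K^2 .
$$
The loss has fallen to at most $12/K\le n^{-1/4}$ times its initial value, and by (2) it never rises again. Since $t_2\le3/K^2\le1/m$, this happens before time $1$ in the original units, which gives case 1. ∎

With fixed codes, the predictions at time $1$ are given by a matrix exponential [1, Prop. 2] and can be approximated in polynomial time. Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently computable formula extends this to changing codes. For comparison, deciding whether *some* bias attains a given loss is in NP, since one can guess the cell and solve a convex quadratic program. Predicting gradient flow is thus harder than global optimization unless $\mathrm{NP}=\mathrm{PSPACE}$.

## 4. Conclusion

Bias-only training is simple inside each cell, but the number of cells it visits can be as large as the grid permits, up to a constant factor in the exponent. This occurs in Gaussian networks whose kernel is nearly constant, and, when $d\ge m$, from every initial bias in a box. The same mechanism makes the loss reached by the flow PSPACE-hard to approximate.

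These are worst-case results about continuous-time training, and they use exponentially close thresholds adapted to the frozen weights. They show that a bound on the number of switches that is polynomial in $n$ and $m$ needs further assumptions, such as data independent of the weights. It remains open whether the exponent $m/2$ in Proposition 5 can be raised to $m$, and whether a constant dimension allows $2^{\Omega(m)}$ cells with $O(m)$ samples.

## References

[1] S. Chaudhari and J. M. F. Moura, "Bias-only training dynamics in ReLU networks," arXiv:2611.24797, 2026.

[2] S. S. Du, X. Zhai, B. Póczos, and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019.

[3] V. Klee and G. J. Minty, "How good is the simplex algorithm?," in *Inequalities III*, Academic Press, 1972.

[4] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *Journal of Computational Geometry*, 2012.

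[5] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *ICML*, 2012.

[6] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[7] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[8] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," *COLT*, 2019.

[9] A. Kawamura, "Lipschitz continuous ordinary differential equations are polynomial-space complete," *Computational Complexity*, 2010.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[11] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *STOC*, 1973.
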